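\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title[A Short Proof of the FCLT for SGMM]{SGMM: A Short Proof of the Functional Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the central limit theorems and functional central limit theorems of \citet{SGMM} for online two-stage least squares and for the efficient stochastic generalized method of moments (SGMM). The partial sums of the estimation errors are exactly an exponential moving average of a sequence that stays within $o_P(\sqrt n)$ of a random walk. The averaging window has length $o(n)$, so the results follow from Donsker's theorem. The proof uses only second moments, whereas the original functional limit theorems assume at least six. It needs no moment of the starting value.
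\end{abstract}

\maketitle

\section{Introduction}

Stochastic approximation, which goes back to \citet{RM51}, estimates a parameter by visiting each observation once. \citet{Ruppert88} and \citet{PJ92} showed that averaging the iterates recovers the accuracy of the corresponding offline estimator. A functional central limit theorem (FCLT) for the partial sums of the iterates gives more: it justifies confidence regions that need no consistent variance estimate \citep{LLSS22}.

\citet[CLLSSS hereafter]{SGMM} carried this program to overidentified linear instrumental variable (IV) models. They introduced a stochastic two-stage least squares algorithm (S2SLS) and an efficient version (SGMM), which changes its weighting rule after a warm-up period. Their main result, Theorems~3 and~4, is the central limit theorem (CLT) and FCLT for SGMM with the efficient variance of \citet{Hansen82}. It builds on their Theorems~1 and~2 for S2SLS.\footnote{Numbers refer to the arXiv version of October 2023. The two specification tests in that paper are not considered here.}

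Their proof couples the iterates with a linearized process and expands its partial sums in the Polyak--Juditsky weights. These weights depend on the endpoint of the sum, so the remainder is not a martingale. It is controlled by Burkholder's inequality and a union bound over endpoints. For a learning rate proportional to $i^{-a}$, this costs $2p$ moments, where $p>(1-a)^{-1}>2$ is an integer. Separate arguments bound the eigenvalues of the weighting matrices and check the conditions of a martingale FCLT.

Later work treats related algorithms. \citet[Theorem~3]{SLIM} study a mini-batch method for nonlinear GMM and retain the condition $p>(1-a)^{-1}$. \citet{LLZ} prove an FCLT for Markovian data under moments of any order above two, by means of a dedicated lemma on the endpoint-dependent remainder. The closest recent result is Theorem~4.5 of \citet{Nguyen26}, which gives a uniform linear representation like \eqref{eq:rep} below for a nonlinear SGMM with projected iterates and continuously updated weights. That analysis develops almost sure rates, uses a blocking argument, and assumes at least four moments. These papers are more general than ours in other directions, but none of their theorems covers the two-stage algorithm of CLLSSS.

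In this paper, we obtain all four theorems of CLLSSS from one argument, with three ingredients. First, the partial sums of the errors are written exactly as an exponential moving average of a sequence that is close to a random walk. Second, a deterministic inequality bounds the distance between such an average and its input by the oscillation of the input over one window. Third, the inverse weighting matrix of SGMM is shown, by the strong law, to stay near a fixed segment of positive definite matrices. No linearized process, Polyak--Juditsky weights, higher-moment inequality, martingale CLT or almost sure convergence of the iterates is needed. The external inputs are the strong law of large numbers, Doob's $L^2$ inequality and Donsker's theorem for i.i.d.\ vectors.

Several of the devices are old. The mean square bound combines the one-step inequality of CLLSSS with a recursion of the kind studied by \citet{Chung54}. Our identity is a rearrangement of the usual summation by parts; see \citet{Mou20} and \citet{AnHuo26} for its use with the terminal average. Recursions for the averaged sequence itself appear in \citet{Bather89} and \citet{SW96}. Transferring limit behavior from the noise to a linear algorithm is the theme of \citet{Pechtl93}, \citet{Berger97} and \citet{WCK97}. The contribution here is an arrangement in which uniformity over the endpoint costs only the few lines of Lemma~\ref{lem:track}, together with a short treatment of the estimated weights.

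Section~\ref{sec:s2sls} describes S2SLS and states a general proposition. Section~\ref{sec:sgmm} states the result for SGMM. Complete proofs are in Appendix~\ref{sec:app}.

\medskip
\textbf{Notation}. The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced operator norm, and $A^\dagger$ is the Moore--Penrose inverse. We write $\rightsquigarrow$ for weak convergence in the Skorokhod space on $[0,1]$, and $\mathbb W_d$ for a standard Wiener process in $\mathbb R^d$. Constants implicit in $\lesssim$ depend on neither $i$ nor $n$.

\section{Stochastic Two-Stage Least Squares}\label{sec:s2sls}

\subsection{Model}

The observations are $(x_i,z_i,y_i)\in\mathbb R^{d_\beta}\times\mathbb R^{d_g}\times\mathbb R$, and the parameter $\beta_*$ solves $\E[g_i(\beta_*)]=0$ for $g_i(\beta)=z_i(x_i'\beta-y_i)$. Put
\[
G_i=z_ix_i',\quad e_i=g_i(\beta_*),\quad G=\E[G_i],\quad Q=\E[z_iz_i'],\quad \Omega=\E[e_ie_i'],
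\]
so that $g_i(\beta)=G_i(\beta-\beta_*)+e_i$.

\subsection{S2SLS Algorithm}

An initialization sample of size $n_0$ supplies $(\beta_0,\Phi_0,Q_0)$. For a $d_g\times d_\beta$ matrix $\Phi$ and a symmetric positive definite $V$, let
\[
\kappa(\Phi,V)=(\Phi'V^{-1}\Phi)^\dagger\Phi'V^{-1}.
\]
Both algorithms have the form
\begin{subequations}\label{eq:algo}
\begin{align}
\beta_i&=\beta_{i-1}-\gamma_iK_i\,g_i(\beta_{i-1}),\label{eq:beta}\\
K_i&=\kappa(\Phi_{i-1},Q_{i-1}),\\
\Phi_i&=\frac{n_0\Phi_0+\sum_{j=1}^iG_j}{n_0+i},\qquad
Q_i=\frac{n_0Q_0+\sum_{j=1}^is_js_j'}{n_0+i},
\end{align}
\end{subequations}
and report $\bar\beta_n=n^{-1}\sum_{i=1}^n\beta_i$. S2SLS takes $s_j=z_j$ for every $j$. We call $K_i$ the gain.

\begin{remark}
CLLSSS store the weighting matrix $W_i=Q_i^{-1}$ and update it by the Sherman--Morrison formula. The iterates are the same as in \eqref{eq:algo}.
\end{remark}

\subsection{Intuition Behind the Proof}

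Write $\Delta_i=\beta_i-\beta_*$ and $S_m=\sum_{i=1}^m\Delta_i$. In the idealized recursion $\Delta_i=(1-\gamma)\Delta_{i-1}-\gamma Ke_i$, with $\Delta_0=0$ and constant $\gamma$ and $K$, summation gives
\[
S_m=(1-\gamma)S_{m-1}+\gamma\Big(-K\sum_{i=1}^me_i\Big).
\]
Thus $S_m$ is a moving average of a random walk, with a window of about $1/\gamma$ steps. A window of $o(n)$ steps is invisible on the scale of Donsker's theorem. For the actual algorithm we \emph{define} $U_m$ so that $S_m=(1-\gamma_m)S_{m-1}+\gamma_mU_m$, and check that $U_m$ is close to the same random walk.

\subsection{Asymptotic Properties}

The following are conditions (A1)--(A6) of CLLSSS. We make explicit that $Q$ and $W_0$ exist, as their statements presuppose, and we realize all sample sizes on one infinite sequence.

\begin{asm*}\leavevmode
\begin{itemize}
\item[(A1)] The $(x_i,z_i,y_i)$, $i\ge1$, are i.i.d., and $d_\beta\le d_g<\infty$.
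\item[(A2)] The integer $n_0\ge1$ is fixed, $Q_0$ is symmetric positive definite, and $(\beta_0,\Phi_0,Q_0)$ is measurable with respect to a $\sigma$-field $\F_0$ independent of the observations.
\item[(A3)] $G$ has full column rank, and $Q$ is finite and positive definite.
\item[(A4)] $\E[e_i]=0$.
\item[(A5)] $\gamma_i=\gamma_0i^{-a}$ for $i\ge1$, with $\gamma_0>0$ and $1/2<a<1$.
\item[(A6)] $\E\|G_i\|^2+\E\|e_i\|^2<\infty$.
\end{itemize}
\end{asm*}

Let $\F_i$ be generated by $\F_0$ and the first $i$ observations. The first result isolates what is needed of the gains. It lets them depend on $n$, as they do in SGMM.

\begin{prop}\label{prop}
Assume (A1)--(A6). For each $n$, let $(\beta_i)_{i\le n}$ follow \eqref{eq:beta} with arbitrary $\F_{i-1}$-measurable gains $K_i=K_{i,n}$. Suppose that, for a nonrandom $K$ with $KG=I$,
\begin{align}
\max_{i\le n}\big(\|K_i\|+i^{1/4}\|I-K_iG\|\big)&=O_P(1),\label{eq:K1}\\
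\frac1n\sum_{i=1}^n\|K_i-K\|^2&=o_P(1).\label{eq:K2}
\end{align}
Then $\beta_n-\beta_*=O_P(n^{-a/2})$ and
\begin{equation}\label{eq:rep}
\max_{m\le n}\Big\|\sum_{i=1}^m(\beta_i-\beta_*)+K\sum_{i=1}^me_i\Big\|=o_P(\sqrt n).
\end{equation}
Consequently, with $\Sigma=K\Omega K'$,
\begin{equation}\label{eq:fclt}
\Big\{\frac1{\sqrt n}\sum_{i=1}^{\lfloor nr\rfloor}(\beta_i-\beta_*)\Big\}_{r\in[0,1]}\rightsquigarrow\Sigma^{1/2}\mathbb W_{d_\beta},
\qquad
\sqrt n(\bar\beta_n-\beta_*)\overset{d}{\to}N(0,\Sigma).
\end{equation}
\end{prop}

For S2SLS both conditions follow at once from the strong law.

\begin{thm}\label{thm:s2sls}
Under (A1)--(A6), S2SLS satisfies \eqref{eq:rep} and \eqref{eq:fclt} with
\[
K=(G'Q^{-1}G)^{-1}G'Q^{-1},\qquad \Sigma=K\Omega K'.
\]
\end{thm}

This contains Theorems~1 and~2 of CLLSSS, without their higher-moment condition (A7). Their almost sure convergence lemma is not used in the proofs of our theorems, but it is a by-product.

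\begin{lem}[Almost sure convergence]\label{lem:as}
Assume (A1)--(A6), with $a=1$ also permitted. Then the S2SLS iterates converge to $\beta_*$ almost surely.
\end{lem}

\section{Efficient Weighting}\label{sec:sgmm}

\subsection{SGMM Algorithm}

Given a nonrandom warm-up length $n_1=n_1(n)$, SGMM is \eqref{eq:algo} with
\[
s_j=z_j\quad(j\le n_1),\qquad s_j=g_j(\bar\beta_{n_1})\quad(j>n_1).
\]
Its gain $K_i$ is again $\F_{i-1}$-measurable. CLLSSS draw the warm-up subsample at random, which for i.i.d.\ data is only a relabeling.

\subsection{Asymptotic Efficiency}

One more condition is needed.

\begin{asm*}\leavevmode
\begin{itemize}
\item[(A8$'$)] $n_1\to\infty$, $n_1/n\to0$, and $\Omega$ is positive definite.
\end{itemize}
\end{asm*}

This is implied by condition (A8) of CLLSSS, which also asks for moments of $\beta_0$.

\begin{thm}\label{thm:sgmm}
Under (A1)--(A6) and (A8$'$), the SGMM estimators $\beta_n$ and $\bar\beta_n$ converge in probability to $\beta_*$, and \eqref{eq:rep} and \eqref{eq:fclt} hold with
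\[
K=(G'\Omega^{-1}G)^{-1}G'\Omega^{-1},\qquad \Sigma=(G'\Omega^{-1}G)^{-1}.
\]
\end{thm}

Theorem~\ref{thm:sgmm} contains Theorems~3 and~4 of CLLSSS. In particular, the FCLT behind their random scaling confidence regions holds under second moments for every $a\in(1/2,1)$.

\begin{remark}[Equivalence with offline GMM]
Let $\hat G=n^{-1}\sum_{i\le n}G_i$ and let $\hat\Omega$ be consistent for $\Omega$. With probability tending to one, the offline GMM estimator with weight $\hat\Omega^{-1}$ is $\hat\beta_n=\beta_*-\kappa(\hat G,\hat\Omega)\,n^{-1}\sum_{i\le n}e_i$. Hence \eqref{eq:rep} also gives $\sqrt n(\bar\beta_n-\hat\beta_n)=o_P(1)$.
\end{remark}

\appendix

\section{Appendix}\label{sec:app}

\subsection{Proofs}

The classical facts that we cite are stated in Lemma~\ref{lem:classical}. The only other tool is the deterministic Lemma~\ref{lem:track}.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
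\phantom{}\\
\noindent\textbf{\textit{Part 1.}} Reduction to bounded gains.

Fix $R\ge\|K\|$. Replace $K_i$ by $K$ whenever $\|K_i\|+i^{1/4}\|I-K_iG\|>R$, and replace $\beta_0$ by $\beta_*$ if $\|\Delta_0\|>R$. Run \eqref{eq:beta} with these inputs; the gains are not recomputed from the new iterates. The replacement preserves measurability and \eqref{eq:K2}. By \eqref{eq:K1}, the probability that it changes anything tends to zero as $R\to\infty$, uniformly in $n$. We may therefore assume that
\[
\|\Delta_0\|\le R,\qquad \|K_i\|\le R,\qquad \|I-K_iG\|\le Ri^{-1/4}.
\]
By bounded convergence, \eqref{eq:K2} then gives $\sum_{i\le n}\E\|K_i-K\|^2=o(n)$.

\medskip
\noindent\textbf{\textit{Part 2.}} Mean square bound.

The recursion reads
\begin{equation}\label{eq:Delta}
\Delta_i=(I-\gamma_iK_iG)\Delta_{i-1}-\gamma_iK_i\big[(G_i-G)\Delta_{i-1}+e_i\big],
\end{equation}
and the bracket has mean zero given $\F_{i-1}$. So, with $C=2R^2(\E\|G_i-G\|^2+\E\|e_i\|^2)$,
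\begin{equation}\label{eq:drift}
\E\big[\|\Delta_i\|^2\mid\F_{i-1}\big]\le\lambda_i\|\Delta_{i-1}\|^2+C\gamma_i^2,
\end{equation}
where $\lambda_i=(|1-\gamma_i|+R\gamma_ii^{-1/4})^2+C\gamma_i^2=1-2\gamma_i+o(\gamma_i)$. Since $a<1$, we have $\gamma_{i-1}/\gamma_i=1+O(1/i)=1+o(\gamma_i)$. Hence there is $k\ge1$, not depending on $n$, such that $0\le\lambda_i\gamma_{i-1}/\gamma_i\le1-\gamma_i$ for $i>k$. The numbers $c_i=\E\|\Delta_i\|^2/\gamma_i$ then satisfy
\[
c_i\le(1-\gamma_i)c_{i-1}+\gamma_iC\le\max\{c_{i-1},C\}\qquad(i>k),
\]
while \eqref{eq:drift} bounds $c_1,\dots,c_k$ uniformly in $n$. Thus
\begin{equation}\label{eq:rate}
\E\|\Delta_i\|^2\lesssim(i+1)^{-a}\qquad(0\le i\le n),
\end{equation}
which proves the first assertion.

\medskip
\noindent\textbf{\textit{Part 3.}} The moving average and its input.

For $m\ge0$ put $U_m=S_m+(\gamma_m^{-1}-1)\Delta_m$, where $S_0=0$ and $\gamma_0=\gamma_1$ is the constant in (A5). For $m\ge1$ this says $U_m=S_{m-1}+\Delta_m/\gamma_m$, that is,
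\begin{equation}\label{eq:ema}
S_m=(1-\gamma_m)S_{m-1}+\gamma_mU_m.
\end{equation}
Also $U_i-U_{i-1}=\gamma_i^{-1}\Delta_i-(\gamma_{i-1}^{-1}-1)\Delta_{i-1}$. Substituting \eqref{eq:Delta} gives $U_i-U_{i-1}=-Ke_i+\mu_i+\rho_i$, where
\begin{align*}
\mu_i&=(K-K_i)e_i-K_i(G_i-G)\Delta_{i-1},\\
\rho_i&=(I-K_iG)\Delta_{i-1}+(\gamma_i^{-1}-\gamma_{i-1}^{-1})\Delta_{i-1}.
\end{align*}
The $\mu_i$ are martingale differences, and $(G_i,e_i)$ is independent of $\F_{i-1}$. By Doob's inequality, \eqref{eq:rate} and $1/2<a<1$,
\begin{align*}
\E\max_{m\le n}\Big\|\sum_{i=1}^m\mu_i\Big\|^2&\lesssim\sum_{i=1}^n\big(\E\|K_i-K\|^2+i^{-a}\big)=o(n),\\
\E\sum_{i=1}^n\|\rho_i\|&\lesssim\sum_{i=1}^n\big(i^{-1/4}+i^{a-1}\big)i^{-a/2}\lesssim n^{3/4-a/2}+n^{a/2}=o(\sqrt n).
\end{align*}
As $U_0$ is bounded, it follows that
\begin{equation}\label{eq:U}
\max_{0\le m\le n}\Big\|U_m+K\sum_{i=1}^me_i\Big\|=o_P(\sqrt n).
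\end{equation}

\medskip
\noindent\textbf{\textit{Part 4.}} Conclusion.

Let $\omega$ be the largest value of $\|U_i-U_j\|$ over $i,j\le n$ with $|i-j|\le\lceil1/\gamma_n\rceil$. Since $1/\gamma_n=o(n)$, \eqref{eq:U} and Lemma~\ref{lem:classical}(c) give $\omega=o_P(\sqrt n)$. For the finitely many $m\le k$, we have $S_m-U_m=(1-\gamma_m^{-1})\Delta_m=O_P(1)$. For $n>k$, Lemma~\ref{lem:track} applies to \eqref{eq:ema} and yields
\[
\max_{m\le n}\|S_m-U_m\|\le2\max_{m\le k}\|S_m-U_m\|+2\omega=o_P(\sqrt n).
\]
Together with \eqref{eq:U}, this is \eqref{eq:rep}. Donsker's theorem for the i.i.d.\ vectors $-Ke_i$ now gives \eqref{eq:fclt}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:s2sls}}]
Let $\mathcal O$ be the open set of pairs $(\Phi,V)$, with $V$ symmetric, such that $\Phi$ has full column rank and $V$ is positive definite. On $\mathcal O$ the map $\kappa$ is continuous and $\kappa(\Phi,V)\Phi=I$. By Lemma~\ref{lem:classical}(a) with $q=1$ and $q=4/3$,
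\begin{equation}\label{eq:slln}
Q_i\to Q\quad\text{and}\quad i^{1/4}\|\Phi_{i-1}-G\|\to0\qquad\text{a.s.}
\end{equation}
Hence $K_i\to K=\kappa(G,Q)$ a.s., which gives \eqref{eq:K2}, and $KG=I$. Whenever $\Phi_{i-1}$ has full column rank, which a.s.\ holds for all large $i$,
\begin{equation}\label{eq:left}
I-K_iG=K_i(\Phi_{i-1}-G).
\end{equation}
Therefore
\begin{equation}\label{eq:sup}
\sup_{i\ge1}\big(\|K_i\|+i^{1/4}\|I-K_iG\|\big)<\infty\qquad\text{a.s.}
\end{equation}
This gives \eqref{eq:K1}, and Proposition~\ref{prop} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sgmm}}]
\phantom{}\\
\noindent\textbf{\textit{Part 1.}} $Q_i$ follows the segment from $Q$ to $\Omega$.

Up to step $n_1$, SGMM is S2SLS. So $\delta=\|\bar\beta_{n_1}-\beta_*\|=o_P(1)$ by Theorem~\ref{thm:s2sls}. Put $V(t)=tQ+(1-t)\Omega$ and $t_i=(n_0+n_1)/(n_0+i)$. For $n_1\le i\le n$,
\[
Q_i-V(t_i)=t_i(Q_{n_1}-Q)+\sum_{j=n_1+1}^i\frac{e_je_j'-\Omega}{n_0+i}+\sum_{j=n_1+1}^i\frac{s_js_j'-e_je_j'}{n_0+i}.
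\]
For $j>n_1$ we have $\|s_j-e_j\|\le\delta\|G_j\|$, so $\|s_js_j'-e_je_j'\|\le2\delta\|G_j\|\|e_j\|+\delta^2\|G_j\|^2$. Consequently
\begin{align*}
\max_{n_1\le i\le n}\|Q_i-V(t_i)\|
&\le\|Q_{n_1}-Q\|+2\sup_{m\ge n_1}\Big\|\frac1m\sum_{j=1}^m(e_je_j'-\Omega)\Big\|\\
&\quad+(\delta+\delta^2)\sup_{m\ge1}\frac1m\sum_{j=1}^m\big(\|G_j\|^2+\|e_j\|^2\big).
\end{align*}
By the strong law and $n_1\to\infty$, the first two terms tend to zero and the last supremum is finite, almost surely. The left side is therefore $o_P(1)$.

\medskip
\noindent\textbf{\textit{Part 2.}} Conditions on the gains.

The segment $\{(G,V(t)):0\le t\le1\}$ is a compact subset of $\mathcal O$, so $\kappa$ is uniformly continuous on a neighborhood of it. The $\Phi_i$ are those of S2SLS and obey \eqref{eq:slln}. With the continuous function $K(t)=\kappa(G,V(t))$ on $[0,1]$, Part~1 thus gives
\begin{equation}\label{eq:Kt}
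\max_{n_1<i\le n}\|K_i-K(t_{i-1})\|=o_P(1).
\end{equation}
In particular $\max_{n_1<i\le n}\|K_i\|=O_P(1)$. With probability tending to one, \eqref{eq:left} holds for all $i>n_1$, so \eqref{eq:slln} gives \eqref{eq:K1} for these indices. The indices $i\le n_1$ are covered by \eqref{eq:sup}.

Take $K=K(0)=\kappa(G,\Omega)$. The indices $i\le n_1$ contribute $O_P(n_1/n)=o_P(1)$ to the average in \eqref{eq:K2}. For each $\varepsilon>0$, at most $(n_0+n_1)/\varepsilon=o(n)$ indices have $t_i>\varepsilon$. Since $K(\cdot)$ is bounded and continuous, $n^{-1}\sum_{n_1<i\le n}\|K(t_{i-1})-K\|^2\to0$, and \eqref{eq:Kt} yields \eqref{eq:K2}. Finally, $KG=I$ and $K\Omega K'=(G'\Omega^{-1}G)^{-1}$. All the assertions follow from Proposition~\ref{prop}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:as}}]
We use the supermartingale argument of \citet{RS71}, on which CLLSSS also rely. Neither \eqref{eq:drift} nor \eqref{eq:sup} requires $a<1$. By \eqref{eq:sup}, the replacement in Part~1 of the proof of Proposition~\ref{prop} leaves the whole infinite path unchanged with probability tending to one as $R\to\infty$. So we may assume \eqref{eq:drift} for all $i$. Choose $k$ with $\lambda_i\le1-\gamma_i$ for $i>k$. Then
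\[
\|\Delta_i\|^2+\sum_{k<j\le i}\gamma_j\|\Delta_{j-1}\|^2+C\sum_{j>i}\gamma_j^2,\qquad i\ge k,
\]
is a nonnegative supermartingale and has a finite limit a.s. The middle term is increasing and bounded, so it converges, and then so does $\|\Delta_i\|^2$. The latter limit is zero because $\sum_j\gamma_j=\infty$.
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lem}[A moving average tracks its input]\label{lem:track}
Let $1\ge\gamma_{k+1}\ge\dots\ge\gamma_n>0$, and let vectors $S_m,U_m$, $k\le m\le n$, satisfy $S_m=(1-\gamma_m)S_{m-1}+\gamma_mU_m$ for $m>k$. Put $\ell=\lceil1/\gamma_n\rceil$, and suppose that $\|U_i-U_j\|\le\omega$ whenever $|i-j|\le\ell$. Then
\[
D:=\max_{k\le m\le n}\|S_m-U_m\|\le2\|S_k-U_k\|+2\omega.
\]
\end{lem}

\begin{proof}
Fix $m$ and let $j=\max\{k,m-\ell\}$. Then $S_m$ is a convex combination of $S_j,U_{j+1},\dots,U_m$, in which $S_j$ has weight $w=\prod_{i=j+1}^m(1-\gamma_i)$. Replacing $S_j$ by $U_j$ in this combination gives a point within $\omega$ of $U_m$. Hence
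\[
\|S_m-U_m\|\le w\|S_j-U_j\|+\omega.
\]
Either $j=k$, or $w\le\exp(-\ell\gamma_n)<1/2$. Maximizing over $m$ gives $D\le\|S_k-U_k\|+D/2+\omega$.
\end{proof}

The following textbook results can be found in \citet{Durrett19} and \citet{Billingsley99}.

\begin{lem}[Classical facts]\label{lem:classical}
Let $X_1,X_2,\dots$ be i.i.d.\ centered random vectors in $\mathbb R^d$, and let $T_m=\sum_{i=1}^mX_i$.
\begin{itemize}
\item[(a)] (Kolmogorov; Marcinkiewicz--Zygmund.) If $\E\|X_1\|^q<\infty$ with $1\le q<2$, then $m^{-1/q}T_m\to0$ a.s.
\item[(b)] (Doob.) Square integrable martingale differences $\mu_i$ in $\mathbb R^d$ satisfy
\[
\E\max_{m\le n}\Big\|\sum_{i=1}^m\mu_i\Big\|^2\le4\sum_{i=1}^n\E\|\mu_i\|^2.
\]
A nonnegative supermartingale converges a.s.\ to a finite limit.
\item[(c)] (Donsker.) If $X_1$ has finite covariance matrix $\Gamma$, then $\{n^{-1/2}T_{\lfloor nr\rfloor}\}_{r\in[0,1]}\rightsquigarrow\Gamma^{1/2}\mathbb W_d$. As the limit is continuous, for every nonrandom $\ell_n=o(n)$,
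\[
\max\{\|T_i-T_j\|:0\le i,j\le n,\ |i-j|\le\ell_n\}=o_P(\sqrt n).
\]
\end{itemize}
\end{lem}

\end{document}
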